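\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sig}{\overline{\sigma}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{A Square Law for the Information Lost by Bounding\\
Causal Effects with Marginal Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments often publish moments of each arm and withhold the data. We determine what this costs an analyst who wants to bound the distribution of the individual causal effect (ICE). The cost is the Hausdorff distance $L_K$, in total variation, between the set of ICE distributions compatible with $K$ marginal moments and the set compatible with the full marginals. It dominates the loss in the sharp bounds on every event. We characterize the marginals for which $L_K\to0$. For smooth marginals with finite moments we prove a square law: if the moments determine the marginal distribution functions up to $D_K\to0$, then $L_K=D_K^{2+o(1)}$. Both quantities are governed by the smallest eigenvalues of the moment matrices, and the lower bound holds for each individual pair of marginals. The loss has exact order $K^{-2}$ for bounded smooth outcomes. For normal outcomes with equal variances it is asymptotic to $\pi^2/(\sqrt{2\pi e}\,K)$.
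\end{abstract}

\section{Introduction}

A treatment that helps on average may harm many individuals. Questions of this kind concern the distribution of the individual causal effect (ICE) $\Delta=Y_1-Y_0$, where $Y_x$ is the potential outcome (PO) under treatment $x$. An experiment reveals the two marginal distributions but not their coupling, so the distribution of $\Delta$ can only be bounded. Given the full marginals, sharp bounds on its distribution function go back to \citet{makarov} and \citet{rusch}; see \citet{fanpark} and \citet{zhang}. \citet{kt25,kt26} bound its moments.

Many studies release summary statistics only. \citet{hkt} therefore proposed to analyze the ICE using marginal moments alone. They obtained sharp bounds on central moments of the ICE from marginal moments of one order, and from some pairs of orders. They left open the general case of many orders, including orders above that of the target. Their work raises a broader question. \emph{How much of what the full marginals say about the ICE is already contained in $K$ moments?}

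Classical moment theory suggests a discouraging answer. Any $K$ moments are matched by a finitely supported distribution, so they never locate a continuous marginal in total variation. They also locate its distribution function only slowly \citep{akhiezer,lindsay}. Write $D_K$ for the latter uncertainty. Inserting it into Makarov's formula guarantees an error of order $D_K$, and only for half-lines.

We show that the ICE behaves much better than either marginal. Let $L_K$ be the total variation distance between the two identified sets of ICE distributions. Our contributions are as follows.
\begin{itemize}
\item We characterize all pairs of marginals with finite moments for which $L_K\to0$ (Theorem~\ref{thm:iff}).
\item For every such pair with smooth densities, we prove that $L_K$ is the \emph{square} of $D_K$, up to an arbitrarily small change of exponent (Theorem~\ref{thm:square}). The rate can be computed from the reported moments.
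\item We give an upper bound with an explicit constant (Theorem~\ref{thm:carleman}) and show that normal outcomes attain that constant (Theorem~\ref{thm:normal}). Table~\ref{tab} lists the resulting rates. Corollary~\ref{cor:moments} transfers the upper bounds to the central moments, skewness and kurtosis of the ICE.
\end{itemize}

The closest earlier results concern optimal transport with relaxed marginal constraints. \citet{alfonsi} obtain first- and second-order rates for piecewise constant or affine test functions and certain Lipschitz costs. \citet{depascale} prove convergence for lower semicontinuous costs. \citet{mula} and \citet{voronin} study polynomial approximation schemes on compact sets. \citet{lasserre} gives a convergent moment hierarchy for the total variation distance, which corresponds to the single event $\{\Delta=0\}$. To our knowledge, no earlier result is uniform over all Borel events of the ICE, or gives matching lower bounds for each pair of marginals. The classical tools that we use are credited where they appear.

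\begin{table}[t]
\centering
\caption{Orders of magnitude when both marginals are regular (Definition~\ref{def:reg}) and lie in the stated class. Every rate is both an upper and a lower bound.}
\label{tab}
\begin{tabular}{l|cc}
\hline
Marginals & Marginal uncertainty $D_K$ & Loss for the ICE $L_K$\\
\hline\hline
Bounded support & $K^{-1}$ & $K^{-2}$\\
Tails $e^{-|y|^\alpha}$, $\alpha>1$ & $K^{-(1-1/\alpha)}$ & $K^{-2(1-1/\alpha)}$\\
Normal, equal variances & $K^{-1/2}$ & $\sim\pi^2/(\sqrt{2\pi e}\,K)$\\
Gamma, shape $\ge2$ & $K^{-1/2+o(1)}$ & $K^{-1+o(1)}$\\
Laplace, logistic & $(\log K)^{-1}$ & $(\log K)^{-2}$\\
Lognormal & does not vanish & does not vanish\\
\hline
\end{tabular}
\end{table}

\section{Motivating Example}\label{sec:example}

\citet{hkt} revisit the knee surgery trial of \citet{moseley}. The outcome is the time needed for a walking task, so $\Delta>0$ means harm. The mean and standard deviation are $52.6$ and $16.4$ under surgery, and $47.7$ and $12.0$ under placebo. Their variance bound, combined with Cantelli's inequality, shows that the fraction harmed is at least $4.9^2/(4.9^2+28.4^2)\approx0.029$.

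Suppose, for illustration, that both arms are normal. The full marginals would then raise this bound to about $0.176$. Do further moments close the gap, and how fast? Section~\ref{sec:case} gives the answer.

\section{Notation and Background}

Let $F_x$ be the distribution of $Y_x$, $x\in\{0,1\}$. We assume throughout that all moments are finite, and write $\sig_x^{(k)}=\E[(Y_x-\E Y_x)^k]$ and $\overline\mu^{(m)}=\E[(\Delta-\E\Delta)^m]$. The number of reported moments, including the mean, is $K=2n\ge2$. The total variation distance is $d(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. Positive constants $c,C$ may depend on the marginals and on fixed parameters such as $\varepsilon$, but never on $K$. We write $a\asymp b$ if $cb\le a\le Cb$.

Let $\M_K(F)$ be the set of all distributions on $\R$ with the same first $K$ moments as $F$. Let $\I(G_1,G_0)$ be the set of distributions of $Z_1-Z_0$ over all couplings with $Z_x\sim G_x$. Every coupling arises from a structural causal model \citep{hkt}. The identified sets given the full marginals and given $K$ moments are therefore
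\[
\I=\I(F_1,F_0)\quad\subseteq\quad
\I_K=\bigcup_{G_1\in\M_K(F_1),\ G_0\in\M_K(F_0)}\I(G_1,G_0).
\]

\begin{definition}[Loss and marginal uncertainty]
\[
L_K=\sup_{\nu\in\I_K}\inf_{\nu'\in\I}d(\nu,\nu'),\qquad
D_K=\max_x\sup_{G\in\M_K(F_x)}\sup_t\big|G((-\infty,t])-F_x((-\infty,t])\big|.
\]
\end{definition}

For every Borel function $g:\R\to[0,1]$, the sharp bounds on $\E[g(\Delta)]$ given $K$ moments are within $L_K$ of the sharp bounds given the full marginals. In particular, consider
\[
V(\delta)=\sup_{\nu\in\I}\nu([\delta,\infty)),\qquad
V_K(\delta)=\sup_{\nu\in\I_K}\nu([\delta,\infty)).
\]
Then $0\le V_K(\delta)-V(\delta)\le L_K$. For continuous marginals, Makarov's formula states that
\begin{equation}\label{eq:makarov}
V(\delta)=\inf_t\Gamma_\delta(t),\qquad
\Gamma_\delta(t)=\PP(Y_1>t)+\PP(-Y_0>\delta-t).
\end{equation}

\begin{definition}[Regular marginal]\label{def:reg}
$F_x$ is \emph{regular} if it has an absolutely continuous density $f_x$ whose derivative has finite total variation $R_x$.
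\end{definition}

For a twice continuously differentiable density, $R_x=\int|f_x''|$. A regular density is Lipschitz and hence bounded. Regularity is a property of the true marginals only. The analyst does not assume it, and $\I_K$ imposes no restriction on smoothness or support.

\section{Recovery of the Identified Set}

The reason why the ICE is better determined than the marginals is that adding the same noise to both POs leaves it unchanged. The same device shows that convolution contracts Wasserstein distances \citep[Chapter~5]{santambrogio}.

\begin{proposition}\label{prop:noise}
For every distribution $w$,
\begin{equation}\label{eq:master}
L_K\le\sum_{x=0,1}\Big\{\sup_{G\in\M_K(F_x)}d(G*w,F_x*w)+d(F_x*w,F_x)\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $Z_x\sim G_x\in\M_K(F_x)$ be coupled in any way, and let $W\sim w$ be independent of them. By maximal coupling and gluing, there are $Z_x'\sim F_x$ with $\PP(Z_x'\ne Z_x+W)=d(G_x*w,F_x)$. Outside these two events, $Z_1'-Z_0'=Z_1-Z_0$. Now apply the triangle inequality.
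\end{proof}

A distribution is \emph{determinate} if no other distribution has the same moments of all orders.

\begin{theorem}\label{thm:iff}
$L_K\to0$ if and only if one of the following holds.

(1). $F_1$ and $F_0$ are both finitely supported.

(2). $F_1$ and $F_0$ are both absolutely continuous and determinate.
\end{theorem}

In case (2), the sharp bounds on all events converge uniformly. This happens although each $\M_K(F_x)$ contains distributions at total variation distance $1$ from $F_x$.

\section{Bounding the Loss}

\subsection{The square law}

Let $\lambda_{x,K}\in(0,1]$ be the smallest eigenvalue of the moment matrix $(\sig_x^{(i+j)})_{0\le i,j\le n}$ of a regular marginal, and put
\[
B_K=\min_{x}\log(3/\lambda_{x,K}).
\]
\citet{berg} showed that this eigenvalue tends to zero exactly when the distribution is determinate. Our main result shows that it also sets the rate of the loss.

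\begin{theorem}[Square law]\label{thm:square}
Assume that $F_1$ and $F_0$ are regular. There is a threshold $\delta$, independent of $K$, such that for every $\varepsilon>0$ and all even $K\ge2$,
\begin{align}
c\,B_K^{-1}&\le D_K\le C\,B_K^{-1+\varepsilon},\\
c\,B_K^{-2}\le V_K(\delta)-V(\delta)&\le L_K\le C\,B_K^{-2+\varepsilon}.
\end{align}
In particular, if both marginals are determinate, then $L_K=D_K^{2+o(1)}$.
\end{theorem}

The upper bound covers all Borel events at once, and a single fixed half-line attains its exponent. The lower bound holds for every regular pair, so further smoothness does not help.

{\bf Remark.} The proof of the lower bound perturbs only the arm that attains the minimum in $B_K$. The bound therefore persists when the other arm's distribution is known completely.

\subsection{Exact orders}

The orthonormal polynomials $p_k$ of $F_x$ satisfy a recurrence $yp_k=a_{x,k+1}p_{k+1}+b_{x,k}p_k+a_{x,k}p_{k-1}$. The positive numbers $a_{x,1},\dots,a_{x,n}$ are functions of the first $K$ moments, and $a_{x,1}$ is the standard deviation. Put
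\[
\Omega_K=\min_x\sum_{k=1}^n\frac1{a_{x,k}}.
\]
Divergence of these sums is Carleman's sufficient condition for determinacy \citep{akhiezer}.

\begin{theorem}\label{thm:carleman}
Assume that $F_1$ and $F_0$ are regular. Then $D_K\le C\Omega_K^{-1}$ and $L_K\le C\Omega_K^{-2}$. If $\Omega_K\to\infty$, then
\begin{equation}\label{eq:constant}
\limsup_{K\to\infty}\ \Omega_K^2L_K\le\frac{\pi^2}4(R_1+R_0).
\end{equation}
\end{theorem}

Thus $\varepsilon$ can be removed from Theorem~\ref{thm:square} whenever $B_K\le C\Omega_K$.

\begin{corollary}\label{cor:rates}
Assume that $F_1$ and $F_0$ are regular.

(1). If both have bounded support, then $L_K\asymp D_K^2\asymp K^{-2}$.

(2). Suppose that $ce^{-C|y|^\alpha}\le f_x(y)\le Ce^{-c|y|^\alpha}$ for both arms and all $y$. Then $L_K\asymp D_K^2\asymp K^{-2(1-1/\alpha)}$ if $\alpha>1$, and $L_K\asymp D_K^2\asymp(\log K)^{-2}$ if $\alpha=1$.

(3). If both are gamma distributions, then $D_K=K^{-1/2+o(1)}$ and $L_K=K^{-1+o(1)}$.
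\end{corollary}

\subsection{Exact constants for normal outcomes}

\begin{theorem}\label{thm:normal}
Assume that $F_1$ and $F_0$ are normal, and let $s^2$ be the larger variance.

(1). Suppose that $V(\delta)<1$ and that $\Gamma_\delta$ has a unique minimizer $t_*$, with $\Gamma_\delta''(t_*)>0$. Then
\[
\lim_{K\to\infty}K\{V_K(\delta)-V(\delta)\}=\frac{\pi^2}{4}\,s^2\,\Gamma_\delta''(t_*).
\]

(2). If the variances are equal, then
\[
\lim_{K\to\infty}KL_K=\frac{\pi^2}{\sqrt{2\pi e}}.
\]
In this case equality holds in \eqref{eq:constant}, so the constant $\pi^2/4$ cannot be lowered.
\end{theorem}

\subsection{Central moments of the ICE}

We return to the targets of \citet{hkt}, now with marginal moments of higher order than the target.

\begin{corollary}\label{cor:moments}
Let $2\le m<k\le K$ with $k$ even, and put $A_k=(\sig_1^{(k)})^{1/k}+(\sig_0^{(k)})^{1/k}$. The sharp bounds on $\overline\mu^{(m)}$ given $K$ moments are within
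\[
2A_k^m\,L_K^{1-m/k}
\]
of the sharp bounds given the full marginals. For regular marginals and fixed $m$, the difference is $O(B_K^{-2+\varepsilon})$ for every $\varepsilon>0$. It is $O(K^{-2})$ if they also have bounded support. If $L_K\to0$ and $F_1$ is not a translate of $F_0$, the same rates hold for the sharp bounds on the skewness and kurtosis of the ICE.
\end{corollary}

{\bf Remark.} The proofs also give a way to approximate all of these bounds. Take any $G_x$ with the reported moments, such as a quadrature rule. Convolve it with the kernel $w_T$ of Lemma~\ref{lem:kernel}, with $T$ as in the proof of Theorem~\ref{thm:square} or~\ref{thm:carleman}. By Lemmas~\ref{lem:kernel} and~\ref{lem:fourier} and maximal coupling, $\I(G_1*w_T,G_0*w_T)$ approximates both $\I$ and $\I_K$ at the rate of the corresponding upper bound. Sharp methods designed for full marginals can then be applied to these two densities.

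\section{Case Study}\label{sec:case}

Consider the normal version of the trial in Section~\ref{sec:example}. We apply Theorem~\ref{thm:normal}(1) to $Y_0-Y_1$ with $\delta=0$. The function $\PP(Y_0>t)+\PP(Y_1<t)$ has its unique minimum at $t_*\approx57.97$. Its value there is $0.824$, and its second derivative is $1.184\times10^{-3}$. The sharp lower bound on the fraction harmed, given $K$ moments, is therefore
\[
0.176-\frac{0.79+o(1)}K,
\]
with both constants rounded. The gap closes at rate $K^{-1}$, while the marginal distribution functions remain uncertain at rate $K^{-1/2}$.

\section{Conclusion}

For regular determinate marginals, moments recover the entire identified set of the ICE distribution in total variation. The error is essentially the square of the uncertainty that they leave in each arm. The rate is set by the less well determined arm and can be read off its moment matrix.

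Our results concern population moments and describe growing $K$. They do not give the sharp bounds for a particular small $K$, where the loss can be large. We also do not know whether $\varepsilon$ can always be removed from Theorem~\ref{thm:square}. The gamma family is a natural test case.

\appendix
\section{Proofs}

Translating either PO does not change $L_K$, $D_K$, $B_K$ or $\Omega_K$, and only shifts the thresholds $\delta$. We therefore assume $\E Y_1=\E Y_0=0$.

\subsection{Lemmas}

In this subsection $F$ is a centered regular distribution with density $f$ and variance $\sigma^2$. We drop the index $x$, write $\lambda$ for the smallest eigenvalue of its moment matrix, and put $B=\log(3/\lambda)$. For a complex polynomial $P$, let $\|P\|^2=\int|P|^2dF$. By the Cauchy--Schwarz inequality,
\[
\Lambda_m(z):=\sum_{k=0}^m|p_k(z)|^2=\max\{|P(z)|^2:\deg P\le m,\ \|P\|=1\}.
\]
Lemmas~\ref{lem:kernel}--\ref{lem:fourier} give the upper bounds. The first uses the kernel of \citet{bohman}.

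\begin{lemma}\label{lem:kernel}
There is a symmetric random variable $W$ with variance $\pi^2$ whose characteristic function vanishes outside $[-1,1]$. If $w_T$ is the distribution of $W/T$, then $d(F*w_T,F)\le\pi^2R/(4T^2)$.
\end{lemma}

\begin{proof}
Let $g(\xi)=\sqrt2\cos(\pi\xi)$ on $[-\frac12,\frac12]$ and $g=0$ elsewhere. Give $W$ the density $|\hat g|^2/(2\pi)$. By Plancherel's theorem its mass is $\int g^2=1$ and its variance is $\int g'^2=\pi^2$. Its characteristic function is $g*g$.

The second difference $f(\cdot+v)+f(\cdot-v)-2f$ is the convolution of the measure $f''$ with $(|v|-|\cdot|)_+$, so its $L^1$ norm is at most $Rv^2$. By symmetry, $\|f*w_T-f\|_1\le R\pi^2/(2T^2)$. The total variation distance is half of this norm.
\end{proof}

\begin{lemma}\label{lem:harnack}
(1). For every $\rho>0$ there is $C_\rho$ such that $|P(z)|^2\le e^{C_\rho B}$ whenever $|z|\le\rho$ and $P$ is real with $\deg P\le n$ and $\|P\|=1$.

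(2). For every nonreal $z$,
\[
\Lambda_n(z)\ge\frac12\exp\Big(\frac{|\im z|\log(1/\lambda)}{3(1+|z|^2)}\Big).
\]

(3). Some real $P$ with $\deg P\le n$ and $\|P\|=1$ satisfies
\[
\log\frac1\lambda\le\frac3\pi\int\frac{\log(1+P(t)^2)}{1+t^2}\,dt.
\]
\end{lemma}

\begin{proof}
Let $P$ be as in (1). Write $1+P^2=|Q|^2$ on $\R$, where $\deg Q=\deg P$ and all zeros of $Q$ lie in the open lower half-plane. Then $\|Q\|^2=2$. On the upper half-plane, $h=\log|Q|^2$ is harmonic and nondecreasing in $\im z$, and hence nonnegative. The maximum principle for $P/Q$ gives $|P|^2\le e^h$ there. Harnack's inequality for the half-plane gives
\begin{equation}\label{eq:harnack}
\frac{\im z}{1+|z|^2}\,h(i)\le h(z)\le\frac{1+|z|^2}{\im z}\,h(i).
\end{equation}

(1): The squared moduli of the coefficients of $Q$ sum to at most $2/\lambda$. Hence $|Q(i/2)|^2\le\frac43\cdot\frac2\lambda$, and $h(i/2)\le B$. For $|z|\le\rho$ we have $\log|P(z)|^2\le h(\re z+i\rho)$, using $|P(\bar z)|=|P(z)|$. By \eqref{eq:harnack}, this is at most $C_\rho B$.

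(2) and (3): Choose the coefficient vector of $P$ to be an eigenvector for $\lambda$. The mean of $|P|^2$ on the unit circle is then $1/\lambda$. Hence $h(t+i)\ge\log(1/\lambda)$ for some $t\in[-1,1]$, and \eqref{eq:harnack} gives $3h(i)\ge\log(1/\lambda)$. Now (2) follows from $\Lambda_n\ge|Q|^2/2$, \eqref{eq:harnack} and $\Lambda_n(\bar z)=\Lambda_n(z)$. Poisson's formula for $h(i)$ gives (3).
\end{proof}

The next lemma quantifies the usual proof of Carleman's criterion.

\begin{lemma}\label{lem:carleman}
We have $a_k\ge1/(2\pi\sup f)$ for all $k\ge1$. If $v=|\im z|>0$, then
\[
\log\Lambda_n(z)\ge\sum_{k=2}^n\frac v{a_k+v}.
\]
\end{lemma}

\begin{proof}
The Christoffel--Darboux formula reads
\[
\sum_{j<k}p_j(s)p_j(t)=a_k\frac{p_k(s)p_{k-1}(t)-p_{k-1}(s)p_k(t)}{s-t}.
\]
Integrate it against $f(s)f(t)$. The left side gives $1$. The principal value operator with kernel $1/(s-t)$ has norm $\pi$ on $L^2(\R)$. Hence $1\le2\pi a_k\|p_kf\|_2\|p_{k-1}f\|_2\le2\pi a_k\sup f$.

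Taking $(s,t)=(z,\bar z)$ instead gives $v\Lambda_{k-1}(z)\le a_k|p_k(z)p_{k-1}(z)|$. Put $r_k=\log(\Lambda_k(z)/\Lambda_{k-1}(z))\ge0$ and $q_k=(r_k+r_{k-1})/2$. For $k\ge2$,
\[
(v/a_k)^2\le(e^{r_k}-1)(1-e^{-r_{k-1}})\le r_kr_{k-1}e^{r_k}\le q_k^2e^{2q_k}.
\]
Since $qe^q\le q/(1-q)$ for $0\le q<1$, this implies $q_k\ge v/(a_k+v)$. Finally, $\sum_{k=2}^nq_k\le\sum_{k=1}^nr_k=\log\Lambda_n(z)$.
\end{proof}

\begin{lemma}\label{lem:fourier}
Fix $\varepsilon\in(0,1)$ and $v_0\in(0,1]$. Let $K\ge2\lceil3/\varepsilon\rceil$ and $\Theta\ge1$. Assume that
\[
\Lambda_n(z)\ge\tfrac12e^{\Theta|\im z|}\qquad\text{whenever }|\re z|\le\Theta^\varepsilon\text{ and }0<|\im z|\le v_0 .
\]
Put $T=(1-\varepsilon)\Theta$. Then every $G\in\M_K(F)$ satisfies
\[
d(G*w_T,F*w_T)\le C\Theta^{-3},\qquad
\sup_t|G((-\infty,t])-F((-\infty,t])|\le C\Theta^{-1},
\]
where $C$ depends only on $F$, $\varepsilon$ and $v_0$.
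\end{lemma}

\begin{proof}
\underline{\emph{Stieltjes transforms.}}
This step is the classical Weyl disc estimate \citep{akhiezer}. For nonreal $z$, choose $P$ with $\deg P\le n$, $P(z)=1$ and $\|P\|^2=1/\Lambda_n(z)$. The function $(P(y)^2-1)/(y-z)$ is a polynomial of degree less than $K$, and $\int|P|^2dG=\|P\|^2$. Therefore
\begin{equation}\label{eq:weyl}
\Big|\int\frac{d(G-F)(y)}{z-y}\Big|=\Big|\int\frac{P(y)^2\,d(G-F)(y)}{z-y}\Big|\le\frac2{|\im z|\,\Lambda_n(z)}.
\end{equation}

\underline{\emph{Characteristic functions.}}
Put $\rho=\Theta^\varepsilon$, $N=\lceil3/\varepsilon\rceil$ and $U(z)=(1-(z/\rho)^{2N})^6$. Let $\chi=U$ on $[-\rho,\rho]$ and $\chi=0$ on the rest of $\R$. Then $0\le1-\chi(y)\le6(y/\rho)^{2N}$. Since $2N\le K$, the integrals of $1-\chi$ under $F$ and $G$ are at most $C\Theta^{-6}$.

For all real $y$, Cauchy's formula gives
\[
e^{ity}\chi(y)=\frac1{2\pi i}\oint\frac{e^{itz}U(z)}{z-y}\,dz,
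\]
where the contour is the rectangle with corners $\pm\rho\pm iv_0$. On this contour $|U|\le C$, and on its vertical sides $|U(z)|\le C|\im z|^6$. The integrand is thus bounded in $(y,z)$, and Fubini's theorem applies. For $|t|\le T$ we have $|e^{itz}|/\Lambda_n(z)\le2e^{-\varepsilon\Theta|\im z|}$. Hence \eqref{eq:weyl} yields
\[
|\hat G(t)-\hat F(t)|\le C\Theta^{-6}+C\rho\,e^{-\varepsilon\Theta v_0}+C\int_0^\infty v^5e^{-\varepsilon\Theta v}dv\le C\Theta^{-6}.
\]

\underline{\emph{Distances.}}
By Fourier inversion, the densities of $G*w_T$ and $F*w_T$ differ by at most $C\Theta^{-5}$. Use this on $|y|\le\Theta^{3/2}$, and Chebyshev's inequality outside that interval. This proves the first claim.

We also have $|\hat G(t)-\hat F(t)|\le\sigma^2t^2$. Taking the geometric mean of the two bounds gives $|\hat G(t)-\hat F(t)|\le C|t|\Theta^{-3}$ for $|t|\le T$. By Esseen's inequality \citep[Section~XVI.3]{feller}, the distribution functions differ by at most
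\[
\frac1\pi\int_{-T}^T\frac{|\hat G(t)-\hat F(t)|}{|t|}\,dt+\frac{24\sup f}{\pi T}\le C\Theta^{-1}.\qedhere
\]
\end{proof}

The remaining lemmas serve the lower bounds. The first is the coupling behind \eqref{eq:makarov} \citep{makarov,rusch}, in a form that allows atoms.

\begin{lemma}\label{lem:coupling}
Let $Z,Z'$ have quantile functions $q,q'$, and let $p>0$. Suppose that $\PP(Z>t)+\PP(Z'>\delta-t)>p$ for all $t$. Then $q(1-u)+q'(1-p+u)\ge\delta$ for $0<u<p$. Hence pairing the top $p$-fractions in opposite order gives $\PP(Z+Z'\ge\delta)\ge p$.
\end{lemma}

\begin{proof}
Letting $t\to\infty$ shows that $p\le1$. If the inequality fails at $u$, some $t$ has $q(1-u)<t$ and $q'(1-p+u)<\delta-t$. Then $\PP(Z>t)\le u$ and $\PP(Z'>\delta-t)\le p-u$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $|u|\le f/2$, $\int u=0$ and $0<\theta\le1/2$. Suppose that $|\int P^2u|<\theta$ for all real $P$ with $\deg P\le n$ and $\|P\|=1$. Then some $G\in\M_K(F)$ satisfies $G(A)\ge F(A)+\int_Au-\theta$ for all Borel sets $A$.
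\end{lemma}

\begin{proof}
The moments of $f-u/\theta$ of orders $0,\dots,2n$ form a positive definite Hankel matrix. Every such sequence is the moment sequence of a positive measure $H$ on $\R$ \citep{curto}. Here $H$ has mass one. Take $G=\{(1-\theta)f+u\}\,dy+\theta H$.
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $F_1,F_0$ be regular. There are $\delta\in\R$, $\kappa>0$, $r\in(0,1]$ and points $t_1,\dots,t_J$, with $J\ge1$, that have the following properties. The intervals $[t_j-r,t_j+r]$ are disjoint, $f_1(t)\ge\kappa$ and $f_0(t-\delta)\ge\kappa$ on them, and
\[
\Gamma_\delta(t)\ge V(\delta)+\kappa\min\{r,|t-t_1|,\dots,|t-t_J|\}^2\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Put $S_1(t)=\PP(Y_1>t)$ and $S_0(t)=\PP(-Y_0>t)$. The function $V$ is continuous and nonincreasing, with limits $1$ and $0$. Since $\Gamma_\delta(t)\to1$ as $t\to\pm\infty$, the minimizers of $\Gamma_\delta$ form a nonempty compact set whenever $V(\delta)<1$.

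Choose $\delta_0$ with $V(\delta_0)=1/2$, and let $\delta_1=\sup\{\delta:V(\delta)>0\}$. We claim that $V$ is not concave on $[\delta_0,\delta_1)$. This is clear if $\delta_1=\infty$. Otherwise, some $t$ has $S_1(t)=S_0(\delta_1-t)=0$. Then $f_1(t)=0$, and the Lipschitz property gives $V(\delta_1-v)\le S_1(t-v)\le Cv^2$. Concavity would give $V(\delta_1-v)\ge cv$ for small $v>0$, which proves the claim.

So $V$ falls strictly below its chord $\ell$ somewhere in an interval $[\alpha,\beta]\subset[\delta_0,\delta_1)$. The chord has negative slope, because $V$ is monotone. For small $\eta>0$, the function $V(\delta)-\ell(\delta)+\eta(\delta-\alpha)(\beta-\delta)$ has a negative minimum at an interior point $\delta$. For such $\eta$ there are $\gamma,v_1>0$ with
\[
V(\delta+v)\ge V(\delta)-\gamma v+\eta v^2\qquad(|v|\le v_1).
\]
Let $t$ be any minimizer of $\Gamma_\delta$. Both $\Gamma_{\delta+v}(t+v)$ and $\Gamma_{\delta+v}(t)$ are at least $V(\delta+v)$. Hence, for $|v|\le v_1$,
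\[
S_1(t+v)-S_1(t)\ge-\gamma v+\eta v^2,\qquad
S_0(\delta-t+v)-S_0(\delta-t)\ge-\gamma v+\eta v^2.
\]
It follows that $f_1(t)=f_0(t-\delta)=\gamma$. Adding the first inequality at $v$ to the second at $-v$ gives $\Gamma_\delta(t+v)\ge V(\delta)+2\eta v^2$. The minimizers are therefore isolated, and so finite in number. Call them $t_1,\dots,t_J$. The lemma follows by continuity, on choosing first $r$ and then $\kappa$ small.
\end{proof}

\begin{lemma}\label{lem:psi}
For every $\varepsilon>0$ there are $\eta>0$ and a real Schwartz function $\Psi$ such that $\hat\Psi=0$ on $[-1-\eta,1+\eta]$ and $t^2+\Psi(t)\ge\pi^2-\varepsilon$ for all $t$.
\end{lemma}

\begin{proof}
Take $0<\ell<2\pi$. Let $M$ be the measure with mass $\ell(t^2-\ell^2/4)\ge0$ at each point $t\in\ell(\mathbb Z+\frac12)$. By Poisson summation,
\[
M=(t^2-\ell^2/4)\sum_{j\in\mathbb Z}(-1)^je^{2\pi ijt/\ell}.
\]
Let $k=|\hat g|^2/(2\pi)$, where $g\ge0$ is smooth, even and compactly supported, with $\int g^2=1$. Then $k$ is an even Schwartz density, maximal at $0$, with compactly supported Fourier transform. By dilation its variance $v$ can be made as small as we wish. With $\beta=\ell^2/4-v$,
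\[
0\le(M*k)(t)=t^2-\beta+H(t),
\]
where $H$ is a finite sum of polynomials times $e^{2\pi ijt/\ell}$ with $j\ne0$. Choose $\ell$ and $v$ so that $\beta>\max\{0,\pi^2-\varepsilon/2\}$.

Put $\zeta(t)=k(\tau t)/k(0)\in[0,1]$ and $\Psi=\zeta H$. Since $2\pi/\ell>1$, the condition on $\hat\Psi$ holds for small $\tau>0$. Moreover, $t^2+\Psi(t)\ge\zeta(t)\beta+(1-\zeta(t))t^2$. This is at least $\beta$ for $|t|\ge\pi$. For small $\tau$ it is at least $\beta-\varepsilon/2$ on $|t|\le\pi$.
\end{proof}

\begin{lemma}\label{lem:hermite}
Let $\phi$ be the standard normal density and $h_j$ its orthonormal polynomials. If $j,k\le n$ and $|\omega|\ge2\sqrt n$, then
\[
\Big|\int h_j(y)h_k(y)e^{i\omega y}\phi(y)\,dy\Big|\le e\sqrt n\,\exp\{-(|\omega|-2\sqrt n)^2/2\}.
\]
\end{lemma}

\begin{proof}
We have $\sum_jh_j(y)a^j/\sqrt{j!}=e^{ay-a^2/2}$. The integral is therefore $\sqrt{j!\,k!}$ times the coefficient of $a^jb^k$ in $\exp\{ab+i\omega(a+b)-\omega^2/2\}$. The modulus of this function is $\exp\{(|a|^2+|b|^2-|a-\bar b+i\omega|^2)/2\}$. Apply Cauchy's estimate with $|a|=\sqrt j$ and $|b|=\sqrt k$, and use $j!\,e^j/j^j\le e\sqrt n$, where $0^0=1$.
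\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\underline{\emph{Sufficiency.}}
A distribution with $j$ atoms is determined by $2j$ moments, so in case (1) $L_K=0$ eventually. In case (2), let $w$ be a centered normal distribution. By the method of moments, any sequence $G_K\in\M_K(F_x)$ converges weakly to $F_x$. The densities of $G_K*w$ then converge pointwise, and $d(G_K*w,F_x*w)\to0$ by Scheff\'e's lemma. So \eqref{eq:master} gives $\limsup L_K\le\sum_xd(F_x*w,F_x)$. The right side tends to zero with the variance of $w$.

\underline{\emph{Necessity of absolute continuity.}}
Suppose that (1) fails and that, say, $F_1(N)>0$ for a Lebesgue-null Borel set $N$. By Fubini's theorem, $F_0(N-t)=0$ for almost every $t$. Call these $t$ good. For a good $t$, every coupling of $F_1$ and $F_0$ has $\PP(Y_1\in N,\Delta=t)=0$. Hence every $\nu'\in\I$ gives mass at most $1-F_1(N)$ to any finite set of good points.

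One arm has infinite support. Its moment vector is then interior to the convex hull of the curve $(y,\dots,y^K)$, and so interior to the hull of finitely many points of that curve. It remains in the hull when these nodes are all shifted by a small amount. Represent the moments of the other arm by any finitely supported distribution. For almost every small shift, all differences between nodes of the two arms are good. This gives $\nu\in\I_K$ supported on finitely many good points, so $L_K\ge F_1(N)$ for all $K$.

\underline{\emph{Necessity of determinacy.}}
Suppose that, say, $G\ne F_1$ has the same moments as $F_1$. For a distribution $H$ with quantile function $q_H$, put $e_p(H)=\int_{1-p}^1q_H$. If $e_p(G)\le e_p(F_1)$ for all $p$, then $G$ precedes $F_1$ in the convex order, and equality of the variances forces $G=F_1$. So $\gamma=e_p(G)-e_p(F_1)>0$ for some $p$.

Let $\nu$ be the distribution of the comonotone sum of a variable with distribution $G$ and $-Y_0$. It lies in every $\I_K$. The functional $e_p$ is subadditive, and additive on comonotone sums. Hence every $\nu'\in\I$ satisfies
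\[
\gamma\le e_p(\nu)-e_p(\nu')\le\int_0^1|q_\nu-q_{\nu'}|\le\int|y|\,d|\nu-\nu'|\le2A_2\,d(\nu,\nu')^{1/2}.
\]
The third inequality is Kantorovich duality. The fourth is the Cauchy--Schwarz inequality, with $A_2$ the sum of the two standard deviations. Thus $L_K\ge(\gamma/2A_2)^2$ for all $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
\underline{\emph{Upper bounds.}}
Fix $\varepsilon\in(0,1)$ and put $b=B_K-\log3$. We may assume $b\ge9$ and $K\ge2\lceil3/\varepsilon\rceil$, since otherwise $B_K$ is bounded and $L_K,D_K\le1$ suffices. Put $\Theta=(b/9)^{1/(1+2\varepsilon)}$. If $|\re z|\le\Theta^\varepsilon$ and $|\im z|\le1$, then $3(1+|z|^2)\le9\Theta^{2\varepsilon}=b/\Theta$. By Lemma~\ref{lem:harnack}(2), both arms satisfy the hypothesis of Lemma~\ref{lem:fourier} with $v_0=1$. That lemma, Lemma~\ref{lem:kernel} and \eqref{eq:master} give
\begin{equation}\label{eq:upper}
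D_K\le C\Theta^{-1},\qquad
L_K\le\frac{\pi^2(R_1+R_0)}{4(1-\varepsilon)^2\Theta^2}+C\Theta^{-3}.
\end{equation}
Since $\varepsilon$ is arbitrary, the upper bounds follow.

\underline{\emph{A perturbation that the moments cannot detect.}}
Take $\delta,\kappa,r,t_j$ from Lemma~\ref{lem:threshold}. Replacing $(Y_1,Y_0)$ by $(-Y_0,-Y_1)$ preserves $\Delta$, exchanges the two eigenvalues and sends $t_j$ to $\delta-t_j$. We may therefore assume that arm $1$ attains the minimum in $B_K$.

Let $m$ be the smallest multiple of $4$ with $m\ge C_1B_K$, where $C_1\ge8$ is a large constant. Since $B_K>1$, we have $C_1\le m\le2C_1B_K$. Define
\[
\xi(v)=(1-v^2)^{3/2}\cos(m\arccos v)\quad(|v|\le1),\qquad\xi(v)=0\quad(|v|>1).
\]
Then $\xi$ is continuously differentiable, $|\xi|\le1$ and $|\xi'|\le2m$. Because $\cos(m\arccos v)=\cos(m\arcsin v)$, we have $\xi(0)=1$ and $\xi\ge1/2$ on $|v|\le1/(2m)$. For a polynomial $P$ of degree at most $m-5$,
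\[
\int\xi P=\int_0^\pi\cos(m\vartheta)\sin^4\vartheta\,P(\cos\vartheta)\,d\vartheta=0.
\]
For $0<\alpha\le\kappa r/(4m)$, put
\[
\psi(y)=\alpha\sum_{j=1}^J\xi\big((y-t_j)/r\big),\qquad u=-\psi'.
\]
Then $|u|\le f_1/2$, and $u$ is orthogonal to all polynomials of degree at most $m-4$. It is supported in an interval $[-\rho,\rho]$ that does not depend on $K$.

Let $P$ be real with $\deg P\le n$ and $\int P^2dF_1=1$. By Lemma~\ref{lem:harnack}(1), $|P|^2\le e^{CB_K}$ on the disc of radius $2\rho$. By Cauchy's estimates, the Taylor polynomial of $P^2$ of degree $m-4$ is within $2^{4-m}e^{CB_K}$ of $P^2$ on $[-\rho,\rho]$. For large $C_1$ this gives
\[
\Big|\int P^2u\Big|\le2^{3-m}e^{Cm/C_1}<m^{-3}.
\]
Lemma~\ref{lem:repair} now provides $G\in\M_K(F_1)$ with
\begin{equation}\label{eq:G}
G((t,\infty))\ge\PP(Y_1>t)+\psi(t)-m^{-3}\qquad\text{for all }t.
\end{equation}

\underline{\emph{Lower bounds.}}
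Taking $\alpha=\kappa r/(4m)$ and $t=t_1$ in \eqref{eq:G} gives $D_K\ge\alpha-m^{-3}\ge c/B_K$ for large $C_1$.

Next take $\alpha=\kappa r^2/(8m^2)$. If $t$ is within $r/(2m)$ of some $t_j$, then $\psi(t)\ge\alpha/2$. Otherwise $\Gamma_\delta(t)\ge V(\delta)+2\alpha$ and $\psi(t)\ge-\alpha$. Hence $\Gamma_\delta+\psi\ge V(\delta)+\alpha/2$ everywhere. Apply Lemma~\ref{lem:coupling} to $Z\sim G$ and $Z'=-Y_0$, using \eqref{eq:G}. For large $C_1$,
\[
V_K(\delta)-V(\delta)\ge\alpha/2-2m^{-3}\ge\alpha/4\ge cB_K^{-2}.
\]
Finally, if both marginals are determinate, then $L_K\to0$ by Theorem~\ref{thm:iff}. So $B_K\to\infty$, and $L_K=D_K^{2+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:carleman}]
By Lemma~\ref{lem:carleman}, all $a_{x,k}$ are at least some $a_*>0$. Fix $\varepsilon\in(0,1)$ and put
\[
v_0=\min\{1,\varepsilon a_*\},\qquad\Theta=\frac{\Omega_K-1/a_*}{1+\varepsilon}.
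\]
The same lemma gives $\log\Lambda_n(z)\ge\Theta|\im z|$ for both arms when $0<|\im z|\le v_0$. Hence Lemma~\ref{lem:fourier} applies, and \eqref{eq:upper} holds with this $\Theta$, as soon as $\Theta\ge1$ and $K\ge2\lceil3/\varepsilon\rceil$. In the remaining cases $\Omega_K$ is bounded. This proves the first two claims. Letting $K\to\infty$ and then $\varepsilon\to0$ gives \eqref{eq:constant}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Consider one arm. The product $a_1\cdots a_k$ is the least norm of a monic polynomial of degree $k$, so it is at most $(\sig^{(2k)})^{1/2}$. Carleman's inequality for geometric means gives
\begin{equation}\label{eq:carl}
\sum_{k=1}^n(\sig^{(2k)})^{-1/(2k)}\le\sum_{k=1}^n(a_1\cdots a_k)^{-1/k}\le e\sum_{k=1}^n\frac1{a_k}.
\end{equation}
By Theorems~\ref{thm:square} and~\ref{thm:carleman}, parts (1) and (2) follow once $\Omega_K$ is bounded below and $B_K$ is bounded above by the same order.

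(1): Here \eqref{eq:carl} gives $\Omega_K\ge cn$. The density is bounded below on some interval. Expansion in the Legendre polynomials of that interval gives $|P|\le C^n$ on the unit circle whenever $\deg P\le n$ and $\|P\|=1$. Hence $1/\lambda\le C^{2n}$ and $B_K\le Cn$.

(2): Put $\Sigma_n=\sum_{k\le n}k^{-1/\alpha}$. Since $(\sig^{(2k)})^{1/(2k)}\le Ck^{1/\alpha}$, \eqref{eq:carl} gives $\Omega_K\ge c\Sigma_n$. Take $P$ from Lemma~\ref{lem:harnack}(3), and split the integral there at $|t|=\rho:=n^{1/\alpha}$. We have
\[
\log(1+P^2)\le P^2f+\log(1+1/f)\le P^2f+C(1+|t|^\alpha),
\]
so the part $|t|\le\rho$ contributes at most $C\Sigma_n$. The lower bound on $f$ also gives $\int_{-\rho}^\rho P^2\le e^{Cn}$. The Legendre polynomial of degree $j$ is bounded by $(2|v|)^j$ for $|v|\ge1$. Hence $P(t)^2\le e^{Cn}(2|t|/\rho)^{2n}$ for $|t|\ge\rho$, and this part contributes at most $Cn/\rho\le C\Sigma_n$. Thus $B_K\le C\Sigma_n$.

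(3): For a fixed $z\notin[0,\infty)$, Perron's formula \citep[Theorem~8.22.3]{szego} shows that the orthonormal Laguerre polynomials have log-modulus $2\sqrt k\,\re\sqrt{-z}+O(\log k)$. So $\log|p_n(i)|$ and $\log\Lambda_n(i)$ both have order $\sqrt n$ for large $n$. Parts (1) and (2) of Lemma~\ref{lem:harnack} give $B_K\asymp\sqrt K$, and Theorem~\ref{thm:square} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
\underline{\emph{Upper bounds.}}
A normal distribution with variance $\sigma^2$ has $a_k=\sigma\sqrt k$ and $R=4\phi(1)/\sigma^2$. Hence $\Omega_K^2\sim2K/s^2$. With equal variances, \eqref{eq:constant} gives $\limsup KL_K\le\pi^2\phi(1)=\pi^2/\sqrt{2\pi e}$.

For (1), take $\Theta$ as in the proof of Theorem~\ref{thm:carleman} and $T=(1-\varepsilon)\Theta$. Given $\nu\in\I_K$, add independent noise $W/T$ to both variables in a coupling that realizes $\nu$. The new marginals are continuous, so \eqref{eq:makarov} applies to them. Evaluating it at $t_*$ and using Lemma~\ref{lem:fourier} gives
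\[
\nu([\delta,\infty))\le\E\,\Gamma_\delta(t_*-W/T)+C\Theta^{-3}
=V(\delta)+\frac{\pi^2\Gamma_\delta''(t_*)+o(1)}{2T^2}.
\]
The last step uses dominated convergence, since $\Gamma_\delta''$ is bounded and continuous. Let $K\to\infty$ and then $\varepsilon\to0$.

\underline{\emph{Lower bound in (1).}}
By the symmetry used in the proof of Theorem~\ref{thm:square}, and a common rescaling, we may assume that $Y_1$ is standard normal and $s=1$. Put $\gamma=\Gamma_\delta''(t_*)/2$, and now let $T=2\sqrt n=\sqrt{2K}$. Fix $\varepsilon>0$, take $\Psi$ and $\eta$ from Lemma~\ref{lem:psi}, and define
\[
\chi(y)=\frac{\gamma}{\phi(t_*)T^2}\,\Psi\big(T(y-t_*)\big),\qquad
\psi=\phi\chi,\qquad u=-\psi'=(y\chi-\chi')\phi.
\]
Then $\int u=0$ and $|u|\le C\phi/T$. The function $\chi$ is an integral of exponentials $e^{i\omega y}$ with $|\omega|\ge(1+\eta)T$, against a complex measure of bounded total variation.

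Let $P$ be real with $\deg P\le n$ and $\|P\|=1$. Since $h_j'=\sqrt j\,h_{j-1}$, we have $\|P'\|\le\sqrt n$. Expanding $P$ and $P'$ in the $h_j$ and using Lemma~\ref{lem:hermite} gives, for large $n$,
\[
\Big|\int P^2u\Big|=2\Big|\int PP'\chi\phi\Big|\le Cn^2e^{-2\eta^2n}<T^{-3}.
\]
Lemma~\ref{lem:repair} provides $G\in\M_K(F_1)$ with $G(A)\ge F_1(A)+\int_Au-T^{-3}$ for all $A$. In particular, $G((t,\infty))\ge\PP(Y_1>t)+\psi(t)-T^{-3}$.

Let $C_2$ be a large constant. For $|t-t_*|\le C_2/T$, put $v=T(t-t_*)$. Then
\[
\Gamma_\delta(t)+\psi(t)=V(\delta)+\gamma T^{-2}\{v^2+\Psi(v)\}+O(T^{-3}).
\]
For all other $t$ and large $T$, we have $\Gamma_\delta(t)\ge V(\delta)+cC_2^2T^{-2}$ and $|\psi(t)|\le CT^{-2}$, with $c$ and $C$ independent of $C_2$. Therefore
\begin{equation}\label{eq:gain}
\inf_t\{\Gamma_\delta(t)+\psi(t)\}\ge V(\delta)+\frac{\gamma(\pi^2-\varepsilon)-o(1)}{2K}.
\end{equation}
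Lemma~\ref{lem:coupling} gives the same lower bound for $V_K(\delta)$. Let $\varepsilon\to0$.

\underline{\emph{Lower bound in (2).}}
We may take both arms standard normal. For $\delta=2$ we have $\Gamma_2'(t)=\phi(2-t)-\phi(t)$. So $t_*=1$ is the unique minimizer, $\gamma=\phi(1)$, and $V(2)=2\PP(Y_1>1)<1/2$. By symmetry, every $\nu'\in\I$ gives mass at most $2V(2)$ to $\{|y|\ge2\}$.

Repeat the preceding construction with $\chi(y)-\chi(-y)$ in place of $\chi(y)$. The added term is $O(T^{-2})$ everywhere and $O(T^{-3})$ near $t_*$. It has the same frequency restriction, so the construction of $G$ and \eqref{eq:gain} remain valid. Now $u$ is even, so $G((-\infty,-t))$ obeys the same lower bound as $G((t,\infty))$.

Let $Z\sim G$ and $Z'=-Y_0$. Lemma~\ref{lem:coupling} applies to both $(Z,Z')$ and $(-Z,-Z')$ with
\[
p=V(2)+\frac{\phi(1)(\pi^2-\varepsilon)-o(1)}{2K}<\frac12 .
\]
The top and bottom $p$-fractions are disjoint, so one coupling achieves both pairings. It yields $\nu\in\I_K$ with $\nu(\{|y|\ge2\})\ge2p$. Thus $L_K\ge2p-2V(2)$, and $\liminf KL_K\ge\phi(1)(\pi^2-\varepsilon)$. Let $\varepsilon\to0$.
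\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
All members of $\I_K$ have mean zero. By Minkowski's inequality, as in \citet{hkt}, their $k$-th moments are at most $A_k^k$. For $\nu\in\I_K$ and $\nu'\in\I$, H\"older's inequality on the positive and negative parts of $\nu-\nu'$ gives
\[
\Big|\int y^m\,d(\nu-\nu')\Big|\le2A_k^m\,d(\nu,\nu')^{1-m/k}.
\]
This proves the first claim. The general rate follows from Theorem~\ref{thm:square} with a large fixed $k$. For bounded support take $k=K$. Then $A_K$ and $K^{2m/K}$ are bounded, and Corollary~\ref{cor:rates}(1) applies.

The same $\nu'$ approximates the second, third and fourth moments of $\nu$ at once. If $F_1$ is not a translate of $F_0$, the variance on $\I$ is at least the squared quadratic Wasserstein distance between the centered marginals, which is positive. Skewness and kurtosis are Lipschitz functions of these three moments on bounded sets where the variance stays away from zero. The last claim follows.
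\end{proof}

\end{document}
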